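# Total Load and Total Ownership Suffice: Exact Recovery of the Competitive Schedule in Every Common-Prior Equilibrium of Two-Stage Energy Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A prosumer who owns part of a balancing plant can profit from under-reporting her day-ahead demand. Koumpis, Kar, Tassiulas and Zampetakis asked whether the day-ahead operator, who sees no individual meter, can recover the competitive outcome through a settlement layer. They obtained approximate incentive compatibility. We recover the competitive schedule exactly, for risk-neutral participants, public supply stacks, and bounded additive load noise with a known smooth density. Demands and portfolios are both private. The operator observes total load and the total share of each plant held by participants, which equals one if all owners take part.

We construct a bounded, prior-free settlement in which truth-telling is a strict ex post equilibrium and **every** Bayes–Nash equilibrium, under **every** common prior and information structure, yields the competitive schedule. No participant is charged in expectation, the penalty on load errors can be arbitrarily weak, and $\varepsilon$-equilibria have mean-square scheduling error $O(\sqrt\varepsilon)$. We also determine the information needed: exact recovery is possible if and only if the operator learns one number besides total load, the participants' total marginal rent. If the day-ahead price is smooth, the settlement can have zero expectation or, with at least three participants, be exactly budget balanced. In general it cannot do both. The constructions rest on an implementation theorem for any market whose payoffs are linear in private holdings, with Lipschitz expected unit payoffs, and whose total holdings are measured without bias.

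## 1 Introduction

The generation scheduled for tomorrow is set by orders that buyers place today. Any shortfall is covered by balancing plants at a real-time price that rises with the shortfall. A buyer who holds shares in those plants therefore has a reason to order too little. The day-ahead operator is badly placed to respond. It sees the orders and the total load, but it does not see who consumed what, and it may not know who owns what.

Koumpis, Kar, Tassiulas and Zampetakis (2026), henceforth KKTZ, formalized this problem and proposed a leave-one-out scoring penalty of strength $\mu$. They bound the gain from under-reporting by a term that vanishes in large markets plus $\|w_i\|^2/(2\mu)$, where $w_i$ is the prosumer's vector of real-time profits. Their bound on the charge to an honest participant grows linearly in $\mu$.

Their goal was to recover the competitive outcome, and three obstacles remain. The guarantee is approximate. Tuning the penalty requires knowledge of the portfolio. Most seriously, incentive compatibility concerns a participant whose rivals are honest, and says nothing about other equilibria. When only a sum is verified, one participant's misreport makes an offsetting misreport attractive to another. We therefore ask:

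> *Can a settlement that sees only aggregates force the competitive schedule in every equilibrium, whatever the participants own and whatever they know about one another?*

We show that it can when the participants share a common prior, and we determine which aggregates it must see.

### 1.1 Our Contributions

Section 2 gives the model, Section 3 identifies what hidden ownership rules out, and Section 4 constructs the settlement. Throughout, participants are risk neutral and deviate unilaterally, supply stacks are public, and the noise has a known law.

1. **Exact recovery in every equilibrium** (Theorem 3). Suppose the operator observes total load and total ownership. For any $n\ge2$ and any $\mu>0$, one settlement makes truth-telling a strict ex post equilibrium and yields the competitive schedule in all equilibria of all common-prior information structures. Both stacks may be step functions. Expected payments to participants are nonnegative, and are zero unless the participant moves the day-ahead price. So deterrence need not be traded against expected charges to honest participants.

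2. **A general implementation theorem** (Theorem 2, Corollary 1). Suppose payoffs are linear in multidimensional private holdings, expected unit payoffs are Lipschitz, and total holdings are measured without bias. Then the orders can be made to sum to the true total in every common-prior equilibrium. Messages are compact and payments are bounded. The proof is a pointwise inequality, so it also covers approximate equilibria and low-regret play.

3. **The information that is needed** (Theorem 1, Corollary 2). The competitive schedule can be recovered exactly if and only if the operator's data determine the participants' total marginal rent. If they do, one mechanism works in all common-prior equilibria. If they do not, there is a prior for which no bounded mechanism works in any equilibrium.

4. **Budget balance** (Theorem 4, Proposition 1). With a smooth day-ahead price, the settlement can have zero expectation for everyone, or can sum to zero identically when $n\ge3$. In general these properties cannot be combined, and neither $n\ge3$ nor the common prior can be dropped.

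### 1.2 Related Work

**Electricity Markets and Imbalance Settlement.** We take from KKTZ the payoff model, the restriction to aggregate data, the design objectives and the use of leave-one-out comparisons. Singhal, Mitridati and Romao (2026) give a two-stage VCG market that is sequentially ex post incentive compatible, using individual real-time reports. Capponi et al. (2025) study under-bidding and virtual trading under existing rules. That forward positions change a firm's interest in the spot price is classical (Allaz and Vila, 1993).

**Scoring Rules with Outside Stakes.** Boutilier (2012) shows how to compensate an expert whose stake in the decision is known. Our base payments are compensation rules of this kind. For private stakes, Wuthrich, York and Parkes (2023) bound the unavoidable manipulation. Cowgill (2026, Theorem 1) shows, for a binary state, that two possible stakes force a truthful forecast-only mechanism to ignore the forecast. Our Theorem 1 is a version of that obstruction, included to make the characterization complete.

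It is also known that one good equilibrium can be supported by data observed after the decision (Mezzetti, 2004) or by information that is not exclusive to one agent (Postlewaite and Schmeidler, 1986). Our contribution is to remove all the bad equilibria.

**Robust Implementation and Information Aggregation.** In their single-crossing environments, Bergemann and Morris (2009) show that implementation for all beliefs requires limited interdependence. Bergemann and Morris (2008) show, with one-dimensional types, that a common prior weakens this requirement when reports are strategic substitutes. Ollár and Penta (2017) use restrictions on beliefs known to the designer. Banerjee, Chen and Sun (2025) obtain implementation in correlated equilibrium under complete information.

Without outside stakes, a quadratic score on a sum aggregates information by the argument behind Radner's (1962) team theorem and the separability of additive securities (Ostrovsky, 2012). We use that argument. We also use repeated reports, as in Abreu and Matsushima (1992), and a weighted sum of deviation gains as a certificate, as in Brooks and Du (2024). The new ingredient is a small counterfactual payment that cancels the hidden stakes in this certificate. We know of no earlier exact implementation result for all common-prior information structures with multidimensional private stakes and verification only of a sum.

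## 2 Institutional Background and Model

### 2.1 Key Actors and Terms

Fix one delivery hour, with $n\ge2$ participants and $J$ balancing plants.

**Supply stacks.** The day-ahead price is $c(q)$ when the schedule is $q$. The real-time price is $p(\rho)$ when the imbalance is $\rho$. Both functions are public, bounded and nondecreasing on $\mathbb R$; merit-order step functions are the main example. Plant $l$, with cost $\bar c_l$ and capacity $\bar g_l$, earns the rent $\pi_l(\rho)=\bar g_l\,(p(\rho)-\bar c_l)_+$. Write $\pi=(\pi_1,\dots,\pi_J)$.

**Participants.** Participant $i$ privately knows her demand $d_i$ and the fractions $\alpha_i$ of the plants that she owns. Her type is
$$\theta_i=(d_i,\alpha_i)\in T_i=[\underline d_i,\overline d_i]\times[0,1]^J,\qquad \underline d_i\ge0 .$$
An owner without load has $\underline d_i=\overline d_i=0$. We assume $\underline d_1<\overline d_1$. The totals are
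$$M=\sum_i d_i,\qquad A=\sum_i\alpha_i,\qquad \Theta=(M,A).$$
A *state* is a type profile with $A\in[0,1]^J$, and $\mathcal M$ is the interval of possible values of $M$. Superscripts $d$ and $\alpha$ denote the two parts of a vector in $\mathbb R^{1+J}$.

**Assumption 1 (Load noise).** Total load is $D=M+\xi$. The noise $\xi$ is independent of everything known before delivery. It has a known, smooth, compactly supported density with mean zero and variance $s^2$.

Smooth means $C^\infty$. The averaged functions $\bar p(x)=\mathbb E\,p(x+\xi)$ and $\bar\pi(x)=\mathbb E\,\pi(x+\xi)$ are smooth with bounded derivatives. Put $\bar\varphi=(-\bar p,\bar\pi)$.

### 2.2 Energy Mechanisms

The operator observes $D$ after delivery, and a continuous statistic $\psi(A)$ of total ownership. If every owner takes part, then $A=(1,\dots,1)$ is known without any observation.

**Definition 1 (Mechanism).** A mechanism consists of measurable message sets, day-ahead allocations $x_i(m,\psi(A))$, and settlement payments $t_i(m,D,\psi(A))$ made to the participants. Allocations and payments are bounded and measurable.

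The schedule is $q=\sum_i x_i$, and the imbalance is $\rho=D-q$. As in KKTZ, all demand is served, so we omit the constant value of consumption. Participant $i$ receives
$$-c(q)\,x_i-p(\rho)\,(d_i-x_i)+\alpha_i\cdot\pi(\rho)+t_i. \tag{1}$$
The second term is the existing imbalance settlement, which the day-ahead operator does not see. We split (1) into the *hidden payoff* $\theta_i\cdot(-p(\rho),\pi(\rho))$ and the *observable receipts* $x_i\,(p(\rho)-c(q))+t_i$. Unless we require budget balance, a neutrality account absorbs $\sum_i t_i$, again as in KKTZ.

## 3 Incentives

### 3.1 Social Choice

The target is $q=Q(M)$ for a Lipschitz function $Q:\mathbb R\to\mathbb R$. The benchmark of KKTZ, which we call the *competitive schedule*, is $Q(M)=M$. It leaves the imbalance $\rho=\xi$, and so attains the least possible value $s^2$ of their objective $\mathbb E\rho^2$.

Another natural target is the smallest minimizer of the expected generation cost $\int_0^q c+\int_0^{M-q}\bar p$ over a capacity interval. Both integrals are convex, so $Q(M)$ and $M-Q(M)$ are nondecreasing. This rule is therefore Lipschitz too.

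### 3.2 Setup

Let $u_i(m;\theta)$ be the expectation of (1) over the noise. Strategies $\sigma_i(\theta_i)$ form a (strict) *ex post equilibrium* if they form a (strict) Nash equilibrium at every state. They are then an equilibrium for all beliefs.

To treat all other equilibria at once, we use the following notion (Bergemann and Morris, 2016).

**Definition 2 (Bayes correlated equilibrium).** A joint distribution of states and message profiles is an *$\varepsilon$-BCE* if, for every $i$ and every measurable deviation $m_i'(\theta_i,m_i)$,
$$\mathbb E\big[u_i(m_i',m_{-i};\theta)-u_i(m;\theta)\big]\le\varepsilon .$$
A *BCE* is a $0$-BCE. The distribution of states is unrestricted.

Give the participants any common prior and any additional signals about each other's types and information. Every Bayes–Nash equilibrium, pure or mixed, then induces a BCE, because the deviations in Definition 2 are available in that game.

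### 3.3 Cross-Market Ownership and Prosumers

For smooth $Q$, define the space of *marginal rents*
$$\mathcal W=\operatorname{span}\{\,Q'(M)\,\bar\pi'(M-Q(M)) : M\in\mathcal M\,\}\subset\mathbb R^J .$$
For the competitive schedule, $\mathcal W$ is spanned by $\bar\pi'(0)$.

**Theorem 1 (Unobserved marginal rents prevent exact recovery).** *Let $Q$ be smooth. Suppose $\psi(A)=\psi(A')$ for some $A,A'\in[0,1]^J$ with $A-A'\notin\mathcal W^\perp$. Then there is a prior with independent types under which no mechanism has a Bayes–Nash equilibrium with $q=Q(M)$ almost surely.*

*Proof.* By continuity,
$$(A-A')\cdot Q'(M)\,\bar\pi'(M-Q(M))\ne0 \tag{2}$$
on a nondegenerate subinterval of $\mathcal M$. After shrinking it, we can cover it by varying $d_1$ while the other demands stay fixed, with sum $M_{-1}$. Let the others own nothing. Let $M$ be uniform on this subinterval, and let $\alpha_1$ be independent and uniform on $\{A,A'\}$.

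Suppose the equilibrium exists. For $M$ in a set $E$ of full measure, both types of participant 1 best respond and induce $Q(M)$. They can imitate each other, so they have the same expected observable receipts, say $v(M)$.

Fix $M\in E$. Let $\beta(M')$ be her expected observable receipts when she plays as type $(M-M_{-1},A)$ and the true total is $M'$. It is a bounded function convolved with a smooth density, so it is smooth. For $M'\in E$ and $B\in\{A,A'\}$, optimality gives
$$v(M')\ \ge\ \beta(M')+(M'-M_{-1},B)\cdot\big[\bar\varphi(M'-Q(M))-\bar\varphi(M'-Q(M'))\big].$$
Both right-hand sides equal $v(M)$ at $M'=M$. Their derivatives there differ by the quantity in (2).

Choose a rational $\kappa$ strictly between these derivatives. Then $M$ is a strict local minimum on $E$ of $M'\mapsto v(M')-\kappa M'$. A function has only countably many strict local minima, since each is its unique minimizer within some interval with rational endpoints. Hence $E$ is countable, a contradiction. ∎

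Knowing $A$ removes this obstruction, but the obvious use of that knowledge leaves bad equilibria.

**Example 1 (Checking that shares add up is not enough).** The operator asks for demands and shares, and fines everyone heavily if the shares do not sum to $A$. It swaps each declared rent $\pi_l(\rho)$ for $\bar\pi_l(0)$ and charges $\mu\rho^2$.

Let $c\equiv\bar p(0)$. Participant 1 has interior demand and owns a plant $l$ with $\bar\pi_l'(0)>0$. Participant 2 has no load. If participant 2 declares the plant and participant 1 does not, the fine keeps both declarations in place. Up to a constant, participant 1's payoff from under-reporting by $\delta$ is
$$\bar\pi_l(\delta)-\delta\,(\bar p(\delta)-\bar p(0))-\mu\delta^2 .$$
Its slope at zero is positive. So for every $\mu$ there is an equilibrium with the wrong schedule.

## 4 Mechanism Design

### 4.1 Information Constraints

Our construction uses only the following structure.

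**Definition 3 (Linear market).** A state $\omega$ determines holdings $\theta_i\in T_i$, where $T_i\subset\mathbb R^k$ is compact and convex. Participant $i$ knows $\theta_i$ and places an order $r_i\in T_i$. Put $\Theta=\sum_i\theta_i$ and $R=\sum_i r_i$.

1. The operator later observes $Y=\Theta+\zeta$. The noise $\zeta$ is bounded, has mean zero and a known law, and is independent of the state and the messages.
2. The holding $\theta_i$ pays $\theta_i\cdot\varphi(R,Y)$, for a known bounded measurable function $\varphi$.
3. The expected unit payoff $\Phi(R,\Theta)=\mathbb E\,\varphi(R,\Theta+\zeta)$ is Lipschitz.

The operator's decision rule is a function of $R$ and is absorbed into $\varphi$. The equilibrium notions of Section 3.2 carry over unchanged.

When $A$ is observed, the energy market is a linear market. Take $Y=(D,A)$, $\zeta=(\xi,0)$, and
$$q=Q(R^d),\qquad x_i=r_i^d+\frac{q-R^d}{n},\qquad \varphi(R,Y)=\big(-p(D-q),\,\pi(D-q)\big). \tag{3}$$
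Then $\Phi(R,\Theta)=\bar\varphi(M-Q(R^d))$. For the competitive schedule, $x_i=r_i^d$, so the existing allocation and pricing rules are unchanged. Both under-reports and over-reports are allowed.

### 4.2 A Scoring Rule-Based Mechanism

Each participant reports her holding three times: as a *forecast* $f_i$, a *trial order* $h_i$, and an *order* $r_i$, all in $T_i$. Only the order affects the decision. Truth-telling means $f_i=h_i=r_i=\theta_i$.

Let $F=\sum_i f_i$, $F_{-i}=F-f_i$ and $R_{-i}=R-r_i$. The *virtual meter* of participant $i$ is
$$V_i=Y-F_{-i}.$$

Fix an inner product $\langle\cdot,\cdot\rangle$ on $\mathbb R^k$ with norm $\|\cdot\|$. We keep $x\cdot y$ and $|x|$ for the standard product and norm, and write $\|g\|_*=\max_{\|x\|\le1}x\cdot g$. For $\tau>0$, with indices taken modulo $n$, define
$$K_i=\tau\,(h_i-f_i)\cdot\big[\varphi(R_{-i}+h_i,Y)-\varphi(R,Y)\big],$$
$$S_i=3\,\mathbb E\|\zeta\|^2-\|V_i-f_i\|^2-\|V_i-h_i\|^2-\|V_i-r_i\|^2+K_i-K_{i-1}. \tag{4}$$
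Participant $i$ is paid the *score* $S_i$. The bracket in $K_i$ records how unit payoffs would have changed had her trial order been executed.

Besides her holding and her score, she has other receipts, which we call the *base*. We assume that their expectation is a bounded measurable function $b_i(r,F_{-i},\omega)$. In particular, it does not depend on $f_i$ or $h_i$.

We use the following gaps:
$$a_i=\theta_i-f_i,\qquad y_i=f_i-h_i,\qquad z_i=h_i-r_i,$$
$$w=\Theta-F=\sum_i a_i,\qquad e=\Theta-R=w+\sum_i(y_i+z_i).$$
Also put
$$\Delta_i=\Phi(R+z_i,\Theta)-\Phi(R,\Theta),$$
$$\Gamma_i=h_i\cdot\Delta_i+b_i\big((h_i,r_{-i}),F_{-i},\omega\big)-b_i(r,F_{-i},\omega).$$
Thus $\Gamma_i$ is what a participant whose true holding was $h_i$ would gain, apart from the score, by ordering $h_i$. We need this gain to be nonnegative up to second-order terms.

**Definition 4 (Compensating base).** The base is *compensating* with constant $L\ge1$ if there is a function $G(R,\Theta)\in\mathbb R^k$ such that, at all states and message profiles,
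$$e\cdot G\ge0,\qquad \|G\|_*\le L\|e\|,\qquad \|\Delta_i\|_*\le L\|z_i\|,$$
$$\Gamma_i\ \ge\ z_i\cdot G-\frac1{8n}\|z_i\|\big(\|z_i\|+\|e\|\big)-L\|z_i\|\,\|w+y_i\|. \tag{5}$$

**Theorem 2 (Implementation in every equilibrium).** *Consider a linear market with $n\ge2$ and a compensating base. Put $\Lambda=nL$, and add the score (4) with $\tau=1/(160\,n\Lambda^2)$. Then:*

1. *Truth-telling is a strict ex post equilibrium.*
2. *In every BCE, almost surely, $f_i=h_i=r_i$ for all $i$ and $R=\Theta$.*
3. *Let $\delta$ bound the $\|\cdot\|$-diameters of the sets $T_i$. Every $\varepsilon$-BCE with $\varepsilon\le1$ satisfies*
$$\mathbb E\|R-\Theta\|^2\le 12\,n^2\Big(1+70\Lambda^2+\frac{1+\delta^2}{\tau}\Big)\sqrt\varepsilon .$$

> **Why a small payment removes the bad equilibria.** The squares make the forecasts add up, but they cannot detect an undeclared holding $a_i$ that others have declared as theirs. Such a holding can keep a participant from correcting her order, since the correction changes its value by $a_i\cdot\Delta_i$. The payment $K_i$ offers her a proportional amount, with the opposite sign, for moving her forecast towards the truth. Whenever the undeclared holding makes one correction unattractive, it makes the other attractive.

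The proof rests on an inequality for three deviations. Fix $\eta\in(0,1]$. Let $g_i^1,g_i^2,g_i^3$ be the gains of participant $i$, averaged over the noise, from the respective unilateral changes
$$r_i\to h_i,\qquad h_i\to f_i,\qquad f_i\to f_i+\eta a_i .$$
Each change stays in $T_i$ and uses only her own holding and message. Define nonnegative numbers $\mathsf w,\mathsf y,\mathsf z$ by
$$\mathsf w^2=n\|w\|^2,\qquad \mathsf y^2=\sum_i\|y_i\|^2,\qquad \mathsf z^2=\sum_i\|z_i\|^2 .$$

**Lemma 1 (Three-deviation inequality).** *Under the hypotheses of Theorem 2, at every state and message profile,*
$$\sum_i\Big(g_i^1+70\Lambda^2g_i^2+\frac{g_i^3}{\tau\eta}\Big)\ \ge\ \frac14\big(\mathsf w^2+\mathsf y^2+\mathsf z^2\big)-\frac\eta\tau\sum_i\|a_i\|^2. \tag{6}$$

*Proof.* Since $V_i=f_i+w+\zeta$, the expected payoff is
$$u_i=\theta_i\cdot\Phi(R,\Theta)+b_i-\|w\|^2-\|w+y_i\|^2-\|w+y_i+z_i\|^2-\tau\,y_i\cdot\Delta_i+\tau\,y_{i-1}\cdot\Delta_{i-1}. \tag{7}$$
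A participant cannot affect her own virtual meter. So each deviation changes only one of the three squares.

*Step 1: The order.* After the first deviation, $z_i$ and $\Delta_i$ are zero, and $\Delta_{i-1}$ takes a new value $\Delta'_{i-1}$. As $\theta_i=h_i+a_i+y_i$,
$$g_i^1=\Gamma_i+(a_i+y_i)\cdot\Delta_i+\|z_i\|^2+2\langle z_i,w+y_i\rangle+\tau\,y_i\cdot\Delta_i+\tau\,y_{i-1}\cdot(\Delta'_{i-1}-\Delta_{i-1}).$$
Both $\Delta_{i-1}$ and $\Delta'_{i-1}$ have dual norm at most $L\|z_{i-1}\|$.

Put $\mathsf v=\mathsf w+\mathsf y$. The Cauchy–Schwarz and triangle inequalities give
$$\Big\|w+\sum_i y_i\Big\|\le\sqrt n\,\mathsf v,\qquad \|e\|\le\sqrt n\,(\mathsf v+\mathsf z),$$
$$\sum_i\|z_i\|\,\|w+y_i\|\le\mathsf v\mathsf z,\qquad \sum_i\|y_i\|\,\|z_i\|\le\mathsf v\mathsf z .$$
Using $e\cdot G\ge0$, we get
$$\sum_i z_i\cdot G=\Big(e-w-\sum_i y_i\Big)\cdot G\ \ge\ -\Lambda\mathsf v(\mathsf v+\mathsf z).$$
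Moreover,
$$\frac1{8n}\sum_i\|z_i\|\big(\|z_i\|+\|e\|\big)\le\frac14\mathsf z^2+\frac18\mathsf v\mathsf z .$$
Summing over $i$ and applying (5),
$$\sum_i g_i^1\ \ge\ \sum_i a_i\cdot\Delta_i+\frac34\mathsf z^2-\Lambda\mathsf v^2-\Big[\Lambda+\frac{17}8+(2+3\tau)L\Big]\mathsf v\mathsf z .$$
The bracket is at most $4\Lambda$, because $\Lambda\ge2$ and $L\le\Lambda/2$. Now use $4\Lambda\mathsf v\mathsf z\le\frac14\mathsf z^2+16\Lambda^2\mathsf v^2$ and $\mathsf v^2\le2(\mathsf w^2+\mathsf y^2)$. This gives
$$\sum_i g_i^1\ \ge\ \sum_i a_i\cdot\Delta_i+\frac12\mathsf z^2-33\Lambda^2(\mathsf w^2+\mathsf y^2). \tag{8}$$

*Step 2: The trial order.* The second deviation sets $y_i$ to zero. It leaves the decision, $b_i$ and $K_{i-1}$ unchanged. Hence
$$g_i^2=\|y_i\|^2+2\langle y_i,w\rangle+\tau\,y_i\cdot\Delta_i,$$
and
$$\sum_i g_i^2\ \ge\ \mathsf y^2-2\mathsf y\mathsf w-\tau L\,\mathsf y\mathsf z\ \ge\ \frac12\mathsf y^2-4\mathsf w^2-\tau^2L^2\mathsf z^2. \tag{9}$$

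*Step 3: The forecast.* The third deviation replaces $w$ by $w-\eta a_i$ and $y_i$ by $y_i+\eta a_i$. It leaves $\Delta_i$, $b_i$ and $K_{i-1}$ unchanged. Hence
$$g_i^3=2\eta\langle a_i,w\rangle-\eta^2\|a_i\|^2-\tau\eta\,a_i\cdot\Delta_i .$$
Since $\sum_i a_i=w$ and $2/(\tau n)=320\Lambda^2$,
$$\frac1{\tau\eta}\sum_i g_i^3=320\Lambda^2\mathsf w^2-\sum_i a_i\cdot\Delta_i-\frac\eta\tau\sum_i\|a_i\|^2. \tag{10}$$

*Step 4: Combining.* Add (8), $70\Lambda^2$ times (9), and (10). The terms $\sum_i a_i\cdot\Delta_i$ cancel. The coefficients of $\mathsf w^2$, $\mathsf y^2$ and $\mathsf z^2$ are $7\Lambda^2$, $2\Lambda^2$ and $\frac12-70/(160^2n^4)$. Each is at least $\frac14$. ∎

*Proof of Theorem 2.* For part 1, let the others tell the truth. Then $K_{i-1}=0$ and $\mathbb EV_i=\theta_i$. For a message $(f_i,h_i,r_i)$, put
$$\Sigma=\|\theta_i-f_i\|^2+\|\theta_i-h_i\|^2+\|\theta_i-r_i\|^2 .$$
By (7), truth-telling does better than this message by
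$$\Gamma+\Sigma+\tau\,y_i\cdot\Delta_i,$$
where $\Gamma$ is the value of $\Gamma_i$ at the message $(\theta_i,\theta_i,r_i)$. At that message, $w=y_i=0$ and $z_i=e=\theta_i-r_i$. So (5) gives $\Gamma\ge-\Sigma/(4n)$. At the original message, $|y_i\cdot\Delta_i|\le L\|y_i\|\|z_i\|\le2L\Sigma$. The advantage of truth-telling is therefore at least $\Sigma/2$.

For parts 2 and 3, take expectations in (6) under an $\varepsilon$-BCE:
$$\frac14\,\mathbb E\big(\mathsf w^2+\mathsf y^2+\mathsf z^2\big)\le n\varepsilon\Big(1+70\Lambda^2+\frac1{\tau\eta}\Big)+\frac{n\eta\delta^2}{\tau}.$$
If $\varepsilon=0$, let $\eta\downarrow0$. Then $w$ and all $y_i,z_i$ vanish almost surely. If $\varepsilon>0$, take $\eta=\sqrt\varepsilon$ and use $\|e\|^2\le3n(\mathsf w^2+\mathsf y^2+\mathsf z^2)$. ∎

**Remark 1 (Learning).** Inequality (6) can be averaged over any finite sequence of states and messages. Suppose each participant has average regret at most $\varepsilon\in(0,1]$, in noise-averaged payoffs, against the three deviations with $\eta=\sqrt\varepsilon$. Then the bound in part 3 holds for the time average of $\|R-\Theta\|^2$. The sequence of states can be arbitrary.

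A compensating base always exists. Let $P(R)=\Phi(R,R)$ be the unit values implied by the orders.

**Corollary 1 (All linear markets).** *Consider a linear market with $n\ge2$ in which the operator observes every payoff other than $\theta_i\cdot\varphi$. Then there are bounded payments for which all conclusions of Theorem 2 hold.*

*Proof.* Cancel the observable payoffs and pay
$$-r_i\cdot\varphi(R,Y)-(V_i-r_i)\cdot P(R). \tag{11}$$
Apart from the score, a participant holding $h_i$ expects $z_i\cdot\Phi(R,\Theta)-(w+y_i+z_i)\cdot P(R)$ if she orders $r_i$. She expects $-(w+y_i)\cdot P(R+z_i)$ if she orders $h_i$. Therefore
$$\Gamma_i=z_i\cdot\big[P(R)-\Phi(R,\Theta)\big]-(w+y_i)\cdot\big[P(R+z_i)-P(R)\big]. \tag{12}$$
As $\Phi$ is Lipschitz, $|\Gamma_i|\le C|z_i|\,(|e|+|w+y_i|)$ for some $C>0$. Definition 4 holds with $G=0$, $\|x\|^2=8nC|x|^2$ and a large $L$. ∎

### 4.3 Objectives

#### 4.3.1 Exact Recovery without Charging Honest Participants

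Corollary 1 uses a strong score. In the energy market, monotonicity of the real-time price lets us make the score on load arbitrarily weak.

Let $U^*(\vartheta,M)$ be the expected payoff of type $\vartheta$ under (3), when orders are truthful, total demand is $M$, and there is no settlement layer:
$$U^*(\vartheta,M)=\vartheta\cdot\bar\varphi(M-Q(M))+\Big(\vartheta^d+\frac{Q(M)-M}{n}\Big)\big(\bar p(M-Q(M))-c(Q(M))\big).$$
This is affine in $\vartheta$. The settlement is $t_i=B_i+S_i$, where
$$B_i=-x_i\big(p(\rho)-c(q)\big)-r_i\cdot\varphi(R,Y)-(V_i-r_i)\cdot P(R)+U^*(V_i,F_{-i}^d). \tag{13}$$
For the competitive schedule, $P\equiv\bar\varphi(0)$ and (13) reduces to
$$B_i=r_i^\alpha\cdot\big(\bar\pi(0)-\pi(\rho)\big)+(V_i^d-r_i^d)\big(\bar p(0)-c(F_{-i}^d)\big)+r_i^d\big(c(R^d)-c(F_{-i}^d)\big). \tag{14}$$
The first term swaps the declared rents for their means. The second removes the gain from the expected spread between the two prices. The third refunds the participant's own effect on the day-ahead price.

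Let $\ell>0$ be a Lipschitz constant of $\bar\pi$. For $\mu>0$, use the norm
$$\|x\|^2=\mu\,(x^d)^2+\frac{(8n\ell)^2}{\mu}\,|x^\alpha|^2. \tag{15}$$

**Theorem 3 (Exact recovery from total load and total ownership).** *Let Assumption 1 hold, let $Q$ be Lipschitz, and let the operator observe $D$ and $A$. For every $n\ge2$ and $\mu>0$ there is $\tau>0$ such that the mechanism given by (3), (4), (13) and (15) has the following properties.*

1. *Truth-telling is a strict ex post equilibrium, with payoffs $U^*(\theta_i,M-d_i)$.*
2. *In every BCE, almost surely, $q=Q(M)$ and $S_i=3\mu\,(s^2-\xi^2)$.*
3. *Every $\varepsilon$-BCE with $\varepsilon\le1$ has $\mathbb E(q-Q(M))^2\le C\sqrt\varepsilon$, where $C$ depends only on the market, $Q$ and $\mu$.*
4. *For the competitive schedule, in every BCE, almost surely,*
$$\mathbb E[\,t_i\mid\theta,m\,]=r_i^d\,\big(c(M)-c(M-r_i^d)\big)\ \ge\ 0 .$$

> **Deterrence at no expected cost to participants.** The operator needs neither the prior nor any individual portfolio. The schedule is exact for every $\mu>0$, and the equilibrium score tends to zero uniformly with $\mu$. Under the competitive schedule, the expected settlement is zero unless the participant's order moves the day-ahead price, in which case it is a refund.

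*Proof.* The first term of (13) cancels the observable market receipts. The next two are (11). The last does not depend on the participant's own message. Hence (12) holds.

Let $G$ have demand coordinate $\bar p(M-q)-\bar p(R^d-q)$ and zero share coordinates. This is the demand part of $P(R)-\Phi(R,\Theta)$. Since $\bar p$ is nondecreasing and $e^d=M-R^d$, we have $e\cdot G\ge0$.

By (15), the share part of the first term in (12) has absolute value at most
$$\ell\,|z_i^\alpha|\,|e^d|\le\frac1{8n}\|z_i\|\,\|e\| .$$
The remaining bounds in Definition 4 hold for large $L$, because $\bar p$, $\Phi$ and $P$ are Lipschitz. So the base is compensating, and Theorem 2 applies.

Under truth-telling, the hidden payoff cancels against $-r_i\cdot\varphi$. The third term of (13) and the score have mean zero. Since $U^*$ is affine in its first argument and $\mathbb EV_i=\theta_i$, part 1 follows. Part 3 follows from Theorem 2 because $Q$ is Lipschitz.

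In any BCE, $f_i=h_i=r_i$ and $F=R=\Theta$. Thus $K_i=0$ and $V_i-r_i=(\xi,0)$, which gives part 2. For the competitive schedule, $\rho=\xi$ and $F_{-i}^d=M-r_i^d$. The score and the first two terms of (14) have mean zero, which gives part 4. ∎

**Remark 2 (Size of the refund).** With independent demands and truthful play, the expected refund given $d_i$ is at most
$$d_i\,(\sup c-\inf c)\,\sup_x\Pr\big(M-d_i\in[x,x+d_i]\big).$$
To see this, write the price difference as an integral against $dc$. Suppose, as in KKTZ, that demands are uniformly bounded and that a fixed fraction of them put mass at most $1-\kappa$ on every interval of a fixed length, with $\kappa>0$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) then bounds the last factor by $O(n^{-1/2})$. For a bounded price range, each expected refund vanishes at that rate.

**Remark 3 (Financial contracts).** The proof uses only that $\pi$ is bounded and that portfolios lie in compact convex sets. Undisclosed contracts between participants, drawn from a finite list of bounded functions of $\rho$, can be added as coordinates whose total is zero. Such contracts would escape a scheme that only hedged the plants themselves.

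**Remark 4 (What small $\mu$ costs).** The payment $B_i$ does not shrink with $\mu$, and it exposes participants to mean-zero load risk. As $\mu$ decreases, the off-equilibrium penalty on inconsistent shares grows, and our bound on $C$ deteriorates.

#### 4.3.2 The Information That Is Needed

**Corollary 2 (Characterization).** *Let Assumption 1 hold, let $Q$ be smooth, and let the operator observe $D$ and $\psi(A)$. The following are equivalent.*

- *(a) Whenever $\psi(A)=\psi(A')$, the difference $A-A'$ is orthogonal to $\mathcal W$.*
- *(b) Some mechanism has an ex post equilibrium and yields $q=Q(M)$ in every BCE.*
- *(c) For each prior with independent types, some mechanism has a Bayes–Nash equilibrium yielding $q=Q(M)$.*

*For the competitive schedule, (a) says that $\psi(A)$ determines the single number $A\cdot\bar\pi'(0)$.*

*Proof.* Clearly (b) implies (c). Theorem 1 shows that (c) implies (a).

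Assume (a), and let $\Pi$ be the orthogonal projection onto $\mathcal W$. Then $\Pi A$ is a function of $\psi(A)$, and this function is continuous by compactness. Consider the linear market (3) with holdings $(d_i,\Pi\alpha_i)$ and signal $Y=(D,\Pi A)$. Use the base payments of Corollary 1, and count the remaining hidden payoff
$$(\alpha_i-\Pi\alpha_i)\cdot\bar\pi(M-Q(R^d))$$
as part of $b_i$.

By the definition of $\mathcal W$, the derivative of this payoff in $R^d$ vanishes at $R^d=M$. The derivative is therefore $O(|M-R^d|)$, uniformly in the state. Together with (12), this gives
$$|\Gamma_i|\le C|z_i|\,\big(|z_i|+|e|+|w+y_i|\big).$$
The base is compensating with $G=0$, $\|x\|^2=8nC|x|^2$ and a large $L$. Theorem 2 gives (b). ∎

#### 4.3.3 Budget Balance

We now assume that the day-ahead price is smooth over the feasible schedules, as it is when they lie inside one step. The real-time stack may still be any step function.

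**Theorem 4 (Zero expected settlement or exact balance).** *Let Assumption 1 hold and let the operator observe $D$ and $A$. Suppose $Q$ is smooth near $\mathcal M$ and $c$ is smooth near $Q(\mathcal M)$. Then the conclusions of Theorem 2 can be obtained together with either one of the following.*

- *(a) In every BCE, $\mathbb E[\,t_i\mid\theta,m\,]=0$ almost surely for all $i$.*
- *(b) Provided $n\ge3$, $\sum_i t_i=0$ for all messages and all observations.*

*Proof.* Without a settlement, a participant with holding $\vartheta$ expects
$$W_i(r,\vartheta,\Theta)=\vartheta\cdot\Phi(R,\Theta)+x_i\,\big(\bar p(M-q)-c(q)\big).$$
Let $\gamma_i(r)$ be the gradient of $W_i$ in $r_i$, with $\vartheta$ and $\Theta$ held fixed, evaluated at $\vartheta=r_i$ and $\Theta=R$. By (3), it is affine in $r_i$, with coefficients that depend only on $R$ and are the same for all $i$. So the average $\bar\gamma=\frac1n\sum_i\gamma_i$ is a smooth function of $R$ alone. Write $\bar\gamma'$ for its Jacobian, and define
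$$B_i^{a}=\gamma_i(r)\cdot(Y-R),$$
$$B_i^{b}=\big(\gamma_i(r)-\bar\gamma(R)\big)\cdot(Y-R)-\frac n{n-1}\Big(r_i-\frac Rn\Big)\cdot\big[\bar\gamma(R)+\bar\gamma'(R)(Y-R)\big].$$

*Step 1: Both bases are compensating.* Both payments are affine in $Y$, so their expectations are obtained by putting $Y=\Theta$. Both have gradient $-\gamma_i(r)$ in $r_i$ at $Y=R$. For $B_i^b$, this is because the square bracket has zero derivative in $R$ at $Y=R$.

Hence the gradient of $W_i+\mathbb EB_i$ in $r_i$ vanishes when $\vartheta=r_i$ and $\Theta=R$. By smoothness and compactness, its norm is at most $C(|\vartheta-r_i|+|\Theta-R|)$. Take $\vartheta=h_i$ and integrate along the segment from $r_i$ to $h_i$. This gives
$$|\Gamma_i|\le2C|z_i|\,(|z_i|+|e|).$$
So Theorem 2 applies with $G=0$ and $\|x\|^2=16nC|x|^2$.

*Step 2: Part (a).* Take $t_i=B_i^a+S_i$. In every BCE, $R=\Theta$ and $f_i=h_i=r_i$, so both terms have mean zero.

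*Step 3: Part (b).* We have $\sum_iB_i^b=0$ identically. In $\sum_iS_i$ the terms $K_i$ cancel. What remains is a polynomial of degree two in the messages, with coefficients depending on $Y$.

Each monomial involves at most two participants. Following Groves and Loeb (1975), charge it to a participant whom it does not involve; one exists because $n\ge3$. Let $t_i$ be $B_i^b+S_i$ minus these charges. The payments sum to zero. No added charge depends on its payer's message, so all deviation gains are unchanged. ∎

The restrictions in these results cannot be removed in general. Call the following the *flat market*: $n=2$, $d_i\in[0,1]$, nobody holds shares, and $c$ and $p$ equal the same constant.

**Proposition 1 (Limits).** *Consider the competitive schedule.*

1. *Let $c$ be differentiable. Suppose $\sum_it_i\equiv0$, and some ex post equilibrium has $x_i=d_i$ and $\mathbb Et_i=0$ for all $i$ at every state. Then every state with all demands interior satisfies*
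$$Mc'(M)+n\big(c(M)-\bar p(0)\big)+A\cdot\bar\pi'(0)=0 .$$
2. *In the flat market, no mechanism with $t_1+t_2\equiv0$ has an ex post equilibrium and yields $q=M$ in every BCE.*
3. *In the flat market, any mechanism with an ex post equilibrium yielding $q=M$ has an equilibrium with $q\ne M$ for some beliefs without a common prior.*

*Proof.* Part 1 follows Holmström's (1982) argument. Fix such a state and its equilibrium messages. Let $\bar t_i(\delta)$ be the expected payment at these messages when total demand is $M+\delta$. It does not depend on whose demand changed, and $\sum_i\bar t_i(\delta)=0$.

A participant with demand $d_i+\delta$ must not gain by sending the message of demand $d_i$. Thus
$$-c(M+\delta)(d_i+\delta)+\alpha_i\cdot\bar\pi(0)\ \ge\ -c(M)\,d_i-\delta\,\bar p(\delta)+\alpha_i\cdot\bar\pi(\delta)+\bar t_i(\delta).$$
Sum over $i$. The resulting inequality holds for small $\delta$ of both signs, with equality at zero. Equating derivatives at zero gives the identity.

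In the flat market, messages affect payoffs only through $t_i$. Incentives therefore depend on the state only through $M$. Let $\sigma$ be an ex post equilibrium.

For part 2, the game with $M=1$ is zero-sum up to constants. It has the saddle points $(\sigma_1(1),\sigma_2(0))$ and $(\sigma_1(0),\sigma_2(1))$. Saddle points are interchangeable, so $(\sigma_1(1),\sigma_2(1))$ is an equilibrium at $M=1$. It is also an equilibrium at $M=2$, and it cannot schedule both amounts.

For part 3, the profile $(\sigma_1(1),\sigma_2(0))$ is a Nash equilibrium at both demand profiles $(1,0)$ and $(0,1)$. Let the true demands be $(1,1)$. Let participant 1 believe that $(1,0)$ is commonly known, and participant 2 that $(0,1)$ is. Each best responds by playing her part of this profile, which schedules $1$ instead of $2$. ∎

The same example shows why our guarantee for all equilibria concerns the total. States with the same total can induce the same incentives, so no mechanism can always identify individual demands.

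## 5 Conclusion

With risk-neutral participants, a common prior and a known noise law, the day-ahead operator can recover the competitive schedule exactly without seeing an individual meter or portfolio. Besides total load, it must learn the participants' total marginal rent, and that number is enough. If it knows the total holdings of each plant, as it does when all owners take part, an arbitrarily weak penalty on load errors suffices and nobody is charged in expectation.

Our guarantees concern unilateral deviations and do not cover coalitions. We also take consumption as given and have not minimized the variance of the payments. It remains open how little payment risk is compatible with implementation in every equilibrium, and whether linearity in private holdings can be dispensed with.
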